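\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newcommand{\defeq}{\triangleq}
\newcommand{\e}{\mathfrak{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Err}{\mathrm{Error}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Aspn}{Assumption}

\title{\bf Nonstochastic Bandits with Certified Expert Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which experts a learner with small regret can rank in nonstochastic bandits with expert advice. The answer depends on the \emph{deficit} $D_i$ of expert $i$, the largest amount by which it ever trails the current leader. Consider $K$ actions, $N$ experts, horizon $T$, and error rate $\delta$, and let $\ell$ be of order $\ln(N\ln T/\delta)$. For any budget $B$ between $\sqrt{KT\ell}$ and $T/2$, we give an algorithm that has regret $\bo(B)$ and estimates the total reward of every expert $i$ to a certified accuracy of $\bo\big(\sqrt{KT\ell(1+D_i/B)}\big)$. It needs no knowledge of the deficits. The key step extends the low-variance constraint of stochastic contextual bandits to arbitrary sequences of advice and rewards. In particular, if the best expert never trails by much, a near-best expert can be named to accuracy $\bo(\sqrt{KT\ell})$ with regret of the same order, whatever the other experts do. For $N\ge K\ge3$, a lower bound matches the dependence on the deficit and on all other parameters, apart from the $\ln\ln T$ term in $\ell$. We also treat countably many experts.
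\end{abstract}

\section{INTRODUCTION}
In a stochastic bandit problem, a learner that earns almost as much as the best policy also finds out which policies are good, because its past is a sample of its future. The nonstochastic problem~\cite{auer} removes this link. There, an adversary fixes the rewards of $K$ actions and the advice of $N$ experts for $T$ time steps, and the learner sees only the rewards that it collects. Exp4.P~\cite{beygelzimer} has regret $\bo\big(\sqrt{KT\ln(N/\delta)}\big)$ with probability $1-\delta$, but this guarantee does not say which expert was best.

Meng, Sarkar, and Dahleh~\cite{meng} needed such information to prune an infinite sequence of experts. Their algorithm Exp4.R adds a test to Exp4.P that certifies one expert as better than another. With high probability, all its certificates are correct. However, nothing guarantees that any are issued. Section~\ref{sec:exp4r} gives an instance on which Exp4.R cannot separate two experts whose total rewards differ by $T$.

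This leads to our question: which experts can a learner with small regret rank, and how finely? Spending a regret budget $B$ on uniform exploration gives every expert a confidence interval of width about $T\sqrt{K\ln N/B}$. This is of order $T^{3/4}$ when $B$ is of order $\sqrt T$. One would hope to do much better for good experts. We show that this is possible for the experts that were never far behind, and that finishing first does not suffice.

\emph{Our Contributions:} We propose Exp4.D, where ``D'' stands for deficit. With high probability, it has regret $\bo(B)$, and its importance-weighted estimate for every expert $i$ has cumulative variance
\begin{equation}\label{eq:headline}
\bo\big(KT(1+D_i/B)\big).
\end{equation}
This bound hides no logarithmic factor and holds for arbitrary time-varying advice. It yields confidence intervals, certified rankings, and a recommended expert whose suboptimality is controlled by the deficit of the best expert $i^*$ alone. At the smallest budget, the suboptimality is $\bo\big(B+\sqrt{BD_{i^*}}\big)$, which ranges from order $T^{1/2}$ to order $T^{3/4}$. We prove a matching lower bound at every level of the deficit above $\sqrt{KT\ln(N/\delta)}$, even for learners that are told this level. For infinitely many experts and a known horizon, we keep the order of regret obtained in~\cite{meng} and add a guarantee for the recommendation.

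\emph{Related Work:} The closest results are those of Dud\'ik et al.~\cite{dudik} and Agarwal et al.~\cite{agarwal}. For i.i.d.\ data, they keep the variance for each policy below a multiple of $K$ plus a term proportional to its suboptimality. Bound~\eqref{eq:headline} is a nonstochastic counterpart of this constraint. Chen et al.~\cite{chen} use the constraint under limited non-stationarity, and Krishnamurthy et al.~\cite{rapr} trade cumulative against simple regret in stochastic contextual bandits. For adversarial linear bandits, Lee et al.~\cite{lee} observe that high-probability algorithms bound the estimation error for a comparator by the learner's surplus over it, plus a term of order $\sqrt T$. We use this idea to control regret. It does not give~\eqref{eq:headline}, since a learner that profits from one expert's recovery can have a linear surplus over another expert that never trails.

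The tension between regret and identification or estimation is well known for stochastic arms~\cite{bubeck,simchi}. For adversarial arms, Abbasi-Yadkori et al.~\cite{abbasi} study identification without a regret constraint, and Zhong et al.~\cite[Appendix~B]{zhong} study it with one. Their adversarial bounds are stated in terms of final gaps. They do not involve expert advice or adapt to the path by which an arm reaches its total.

\emph{Outline:} Section~\ref{sec:problem} fixes the model. Section~\ref{sec:finite} presents and analyzes Exp4.D, and Section~\ref{sec:infinite} applies it to infinitely many experts. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:discussion} lists what remains open.

\section{PROBLEM FORMULATION}\label{sec:problem}
We use the model of~\cite{meng} and write $[n]\defeq\{1,\dots,n\}$. There are $K\ge2$ actions. The experts are indexed by $[N]$, except in Section~\ref{sec:infinite}. An \emph{instance}, fixed in advance, specifies for each $t\in[T]$ a reward vector $r(t)\in[0,1]^K$ and, for each expert $i$, a probability vector $\xi^i(t)$ over $[K]$. At time $t$, the learner reads the advice, draws an action $a(t)$, and observes $r_{a(t)}(t)$. After time $T$, it recommends an expert $\hat\imath$.

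Let $y_i(t)\defeq\sum_a\xi^i_a(t)r_a(t)$ and $R_i(t)\defeq\sum_{s\le t}y_i(s)$. Let $i^*$ be the lowest index that maximizes $R_i(T)$. The learner is judged by
\[
\Reg(T)\defeq R_{i^*}(T)-\sum_{t=1}^T r_{a(t)}(t),
\qquad
\Err(T)\defeq R_{i^*}(T)-R_{\hat\imath}(T).
\]
The \emph{deficit} of expert $i$ is
\[
D_i\defeq\max_{0\le t\le T}\Big(\max_{i'}R_{i'}(t)-R_i(t)\Big)\in[0,T].
\]
It depends only on the instance and is not revealed to the learner.

\section{RANKING A FINITE NUMBER OF EXPERTS}\label{sec:finite}
Section~\ref{sec:algorithm} describes Exp4.D and the reasons for its design. Section~\ref{sec:properties} proves its guarantees, and Section~\ref{sec:exp4r} compares it with Exp4.R.

\subsection{The Algorithm}\label{sec:algorithm}
The inputs of Exp4.D (Algorithm~\ref{alg}) are $\delta\in(0,1]$, $T$, $N$, and a \emph{budget} $B$. They determine
\begin{gather*}
M\defeq\lceil\log_2T\rceil+8,\qquad
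\Gamma\defeq\{2^{-1},2^{-2},\dots,2^{-M}\},\qquad
\J\defeq[N]\times\Gamma,\qquad
\ell_i\defeq\ln(4Mi^2/\delta),\\
\rho\defeq\frac{B}{KT},\qquad
\eta\defeq\frac{\rho}{64},\qquad
\beta\defeq\frac{\rho}{256},\qquad
H\defeq80B.
\end{gather*}
Let $p(t)$ be the distribution of $a(t)$. For a probability vector $\zeta$ over $[K]$, define
\[
\hat y_t(\zeta)\defeq\frac{\zeta_{a(t)}r_{a(t)}(t)}{p_{a(t)}(t)},\qquad
\hat v_t(\zeta)\defeq\sum_a\frac{\zeta_a}{p_a(t)},\qquad
g_t^+\defeq\hat y_t+\rho\hat v_t,\qquad
g_t^-\defeq\hat y_t-\beta\hat v_t .
\]
The first two are the reward estimate and variance bound of Exp4.P. The last two are an optimistic and a pessimistic score. All four are linear in $\zeta$. Evaluating them at $\xi^i(s)$ and summing over $s\le t$ gives $\hat R_i(t)$, $\hat V_i(t)$, $G_i^+(t)$, and $G_i^-(t)$, respectively.

\begin{algorithm}[ht]
\caption{Exp4.D}\label{alg}
\begin{algorithmic}[1]
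\State {\bfseries Input:} $\delta$, $T$, $N$, $B$
\State $x_j\gets0$ and $U_j\gets0$ for $j\in\J$.
\For{$t=1,\dots,T$}
  \State Get $\xi^i(t)$ for $i\in[N]$.
  \State $p^\pm(t)\gets\sum_iq_i^\pm\xi^i(t)$, where $q_i^\pm\propto\exp\big(\eta G_i^\pm(t-1)\big)$.
     \Comment{optimist and pessimist}
  \State $\zeta^j(t)\gets\gamma\xi^i(t)+(1-\gamma)p^-(t)$ for $j=(i,\gamma)\in\J$.
     \Comment{diluted experts}
  \State $f_j\gets e^{x_j/H}$ and $w_j\gets\exp\big(\eta(Hf_j+\rho U_j)\big)$ for $j\in\J$.
  \State $p^\circ(t)\gets\sum_jq_j\zeta^j(t)$, where $q_j\propto w_jf_j$.
     \Comment{explorer}
  \State $p_a(t)\gets(1-K\rho)\big(p_a^+(t)+p_a^\circ(t)\big)/2+\rho$ for $a\in[K]$.
  \State Draw $a(t)$ from $p(t)$ and observe $r_{a(t)}(t)$.
  \State $U_j\gets U_j+\hat v_t(\zeta^j(t))\,f_j/\max_{j'}f_{j'}$ for $j\in\J$.
  \State $x_j\gets x_j+g_t^-(\zeta^j(t))-g_t^-(p^\circ(t))$ for $j\in\J$.
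\EndFor
\State $\epsilon_i\gets\min_{\gamma\in\Gamma}\big[\gamma\rho\hat V_i(T)+\ell_i/(\gamma\rho)\big]$ for $i\in[N]$.
\State {\bfseries Output:} the intervals $\hat R_i(T)\pm\epsilon_i$, and $\hat\imath\in\operatorname{argmax}_i\big(\hat R_i(T)-\epsilon_i\big)$.
\end{algorithmic}
\end{algorithm}

The main component is the \emph{explorer}. In Exp4.P, the log-weight of an expert is, up to scaling and a common shift, its estimated lead $x$ over the learner plus a variance bonus. When the learner is far ahead of all experts, $x$ is very negative, and a bound on the weights says little about the variance. We replace $x$ by the positive quantity $He^{x/H}$. As usual for potential-based forecasters~\cite{cbl}, the weight is multiplied by the derivative $e^{x/H}$ before it is played. The ratio of two such derivatives depends only on the difference between the two experts, so the learner's own performance cancels. This controls the variance for every expert that stays within $\bo(H)$ of the leader.

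The \emph{pessimist} extends this control to all experts. Its total score stays close to the leader's, from above and from below. Giving weight $\gamma\approx H/D_i$ to expert $i$ and the remaining weight to the pessimist therefore produces a \emph{diluted expert} with deficit $\bo(H)$. Pessimistic scores prevent a poorly explored expert from appearing to lead by chance, which would inflate the apparent deficits of all the others. They also add regret proportional to the variance of the best expert. The bonus of the \emph{optimist}, which is essentially Exp4.P, cancels this term. Each time step takes $\bo(KNM)$ operations.

\subsection{Properties}\label{sec:properties}
Let $\e$ be the event that
\begin{gather}
|\hat R_i(t)-R_i(t)|\le\gamma\rho\hat V_i(t)+\frac{\ell_i}{\gamma\rho}
\quad\text{for all } i\in[N],\ \gamma\in\Gamma,\ 0\le t\le T,\label{eq:conc}\\
\text{and}\qquad\sum_{t=1}^T\frac1{p_{a(t)}(t)}\le3KT.\label{eq:invp}
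\end{gather}
Denote the total scores of the three components by
\[
P^\pm(t)\defeq\sum_{s\le t}g_s^\pm(p^\pm(s)),\qquad
P^\circ(t)\defeq\sum_{s\le t}g_s^-(p^\circ(s)).
\]
Let $x_j(t)$ and $U_j(t)$ be the values of $x_j$ and $U_j$ after $t$ time steps.

Lemma~\ref{lem:conc} shows that $\e$ is likely, and the rest of the analysis is deterministic. Lemma~\ref{lem:hedge} combines the usual bound for exponential weights with the known fact that their regret is nonnegative~\cite{gofer}. Lemma~\ref{lem:potential} is the invariant of the explorer. The three lemmas are proved in the appendix. Theorem~\ref{thm:upper} is our main result, and Corollary~\ref{cor:rank} translates it into rankings.

\begin{Aspn}\label{aspn}
The budget satisfies $\sqrt{KT\ell_N}\le B\le T/2$.
\end{Aspn}

We will use the following consequences of Assumption~\ref{aspn} without comment:
\[
K\rho\le1/2,\qquad 4\le1/\rho\le\ell_i/\rho\le B,\qquad \ln(NM)/\eta\le64B.
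\]
Since $p_a(t)\ge\rho$, both $\hat y_t$ and $\hat v_t$ take values in $[0,1/\rho]$.

\begin{Lemma}\label{lem:conc}
Under Assumption~\ref{aspn}, $\PP(\e)\ge1-\delta$.
\end{Lemma}

\begin{Lemma}\label{lem:hedge}
Under Assumption~\ref{aspn}, $\hat v_t(p^+(t))\le8K$ for all $t$. On $\e$, for both signs and all $t\le T$,
\[
\max_iG_i^\pm(t)-65B\le P^\pm(t)\le\max_iG_i^\pm(t).
\]
\end{Lemma}

\begin{Lemma}\label{lem:potential}
Under Assumption~\ref{aspn}, on $\e$ we have $He^{x_j(t)/H}+\rho U_j(t)\le3H$ for all $j\in\J$ and $t\le T$.
\end{Lemma}

\begin{Thm}\label{thm:upper}
Under Assumption~\ref{aspn}, on every instance, Exp4.D satisfies the following with probability at least $1-\delta$:
\begin{enumerate}[(i)]
\item $\Reg(T)\le102B$;
\item $\hat V_i(T)\le70KT(512+D_i/B)$ for all $i\in[N]$;
\item $|\hat R_i(T)-R_i(T)|\le\epsilon_i\le500\sqrt{KT\ell_i(1+D_i/B)}$ for all $i\in[N]$.
\end{enumerate}
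\end{Thm}

\begin{Cor}\label{cor:rank}
Certify $i$ as better than $i'$ if $\hat R_i(T)-\epsilon_i>\hat R_{i'}(T)+\epsilon_{i'}$. On the event of Theorem~\ref{thm:upper}, every certificate is correct, every pair with $R_i(T)-R_{i'}(T)>2(\epsilon_i+\epsilon_{i'})$ is certified, and
\[
\Err(T)\le2\epsilon_{i^*}\le1000\sqrt{KT\ell_{i^*}(1+D_{i^*}/B)}.
\]
\end{Cor}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:conc}, we may assume that $\e$ holds. For $j=(i,\gamma)$, linearity gives
\begin{equation}\label{eq:x}
x_j(t)=\gamma G_i^-(t)+(1-\gamma)P^-(t)-P^\circ(t).
\end{equation}
Fix an expert $i$.

(i) By Lemma~\ref{lem:hedge},
\[
\sum_t\hat y_t(p^+(t))\ge P^+(T)-8B\ge\hat R_i(T)+\rho\hat V_i(T)-73B.
\]
Lemma~\ref{lem:potential} gives $x_j(T)\le H\ln3\le88B$. Taking $j=(i,1/2)$ in~\eqref{eq:x} and using Lemma~\ref{lem:hedge} again,
\[
\sum_t\hat y_t(p^\circ(t))\ge P^\circ(T)\ge G_i^-(T)-121B=\hat R_i(T)-\beta\hat V_i(T)-121B.
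\]
The average of the two sums is thus at least $\hat R_i(T)+\rho\hat V_i(T)/4-97B$. By~\eqref{eq:conc} with $\gamma=1/4$, this is at least $R_i(T)-101B$. Since $r_{a(t)}(t)=\hat y_t(p(t))$ and $K\rho T=B$,
\[
\sum_tr_{a(t)}(t)\ge(1-K\rho)\big(R_i(T)-101B\big)\ge R_i(T)-102B.
\]

(ii) By~\eqref{eq:conc} with $\gamma=2^{-8}$, for all $i'$ and $t$,
\[
R_{i'}(t)-2\beta\hat V_{i'}(t)-256B\le G_{i'}^-(t)\le R_{i'}(t)+256B.
\]
Let $G^*(t)\defeq\max_{i'}G_{i'}^-(t)$. It follows that, for all $t\le T$,
\[
G^*(t)-G_i^-(t)\le d\defeq D_i+2\beta\hat V_i(T)+512B.
\]
Note that $d$ does not involve the variance of any other expert. We have $2H\le d\le258T$ and $H\ge320$, so $2^{-M}\le H/d\le1/2$. Choose $\gamma\in\Gamma$ with $H/(2d)\le\gamma\le H/d$, and let $j=(i,\gamma)$. This choice may depend on the whole run, because Lemma~\ref{lem:potential} holds for all $j$ at once.

By~\eqref{eq:x} and Lemma~\ref{lem:hedge}, for all $j'\in\J$ and $t\le T$,
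\[
x_{j'}(t)\le G^*(t)-P^\circ(t),\qquad
x_j(t)\ge G^*(t)-P^\circ(t)-\gamma d-65B.
\]
As $\gamma d+65B\le2H$, we get $f_j/\max_{j'}f_{j'}\ge e^{-2}$ at every time step. Moreover, $\hat v_t(\zeta^j(t))\ge\gamma\hat v_t(\xi^i(t))$. Hence $U_j(T)\ge e^{-2}\gamma\hat V_i(T)$, and Lemma~\ref{lem:potential} yields
\[
\rho\hat V_i(T)\le\frac{3e^2H}{\gamma}\le45d=45(D_i+512B)+\frac{45}{128}\,\rho\hat V_i(T).
\]
Rearranging gives $\rho\hat V_i(T)\le70(D_i+512B)$, which is (ii).

(iii) The first inequality follows from~\eqref{eq:conc}. Let $\bar V$ be the bound in (ii), and let $\gamma_*\defeq\rho^{-1}\sqrt{\ell_i/\bar V}$. Then
\[
\gamma_*^2=\frac{\ell_i/\rho}{70(D_i+512B)}\in\Big[\frac{4}{70\cdot257\,T},\ \frac14\Big],
\]
so $2^{-M}\le\gamma_*\le1/2$. Some $\gamma\in\Gamma$ therefore lies in $[\gamma_*/2,\gamma_*]$. It shows that $\epsilon_i\le\frac52\sqrt{\bar V\ell_i}$, and $\frac52\sqrt{70\cdot512}<500$.
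\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The first two claims hold because each interval contains the true total. For the third,
$R_{\hat\imath}(T)\ge\hat R_{\hat\imath}(T)-\epsilon_{\hat\imath}\ge\hat R_{i^*}(T)-\epsilon_{i^*}\ge R_{i^*}(T)-2\epsilon_{i^*}$.
\end{proof}

\subsection{Comparison with Exp4.R}\label{sec:exp4r}
Take $B=\sqrt{KT\ell_N}$, and write $\Delta_i\defeq R_{i^*}(T)-R_i(T)$. Suppose that no expert makes a large comeback, in the sense that $D_i\le\Delta_i+\bo(B)$ for all $i$. By Hoeffding's maximal inequality, this holds with high probability for i.i.d.\ data. Then $\epsilon_i=\bo\big(B+\sqrt{B\Delta_i}\big)$. Thus Exp4.D certifies $i^*$ as better than $i$ once $\Delta_i$ exceeds a constant multiple of $\sqrt{KT\ell_N}$.

Exp4.R has no such property. Let $K=2$, $\delta=1/T$, and $r(t)=(1,0)$ for all $t$. Let experts 1 and 2 always advise actions 1 and 2, and let expert 3 be uniform. Exp4.R uses the exploration rate $\rho'=\sqrt{\ln3/(2T)}$ and the bonus $\beta'=\sqrt{\ln(6T)/(2T)}$, and it adds $(\rho'/2)(\hat y_t+\beta'\hat v_t)$ to each log-weight. It certifies expert 1 as better than expert 2 only if the difference $z$ of their log-weights exceeds $\ln(6T)$. In one step, $z$ increases by at most
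\[
\frac{\rho'}2\Big(\frac{1+\beta'}{p_1(t)}-\frac{\beta'}{p_2(t)}\Big)\le1.
\]
The log-weight of expert 3 is the average of the other two. So if $z\ge\ln T$, then $p_2(t)\le e^{-z}+e^{-z/2}/2+\rho'\le3/\sqrt T$, and the increment is negative for large $T$. For such $T$, we always have $z\le\ln T+1<\ln(6T)$. The certificate is never issued, although $R_1(T)-R_2(T)=T$.

\section{RANKING AMONG INFINITELY MANY EXPERTS}\label{sec:infinite}
Now let the experts be indexed by $\Z$, and suppose that a best expert $i^*$ exists. Deficits are defined with a supremum over $\Z$. For $\alpha\in\Z$, the algorithm BEES of~\cite{meng} queries finitely many experts and has regret $\tilde\bo\big((i^*)^{1/\alpha}K+\sqrt{\alpha KT}\big)$. As noted in~\cite{meng}, truncating the sequence is an alternative when $T$ is known. Corollary~\ref{cor:infinite} applies this to Exp4.D. The logarithmic factor in the error depends on the index of the best expert, not on the truncation point.

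\begin{Cor}\label{cor:infinite}
Run Exp4.D on the first $N=T^\alpha$ experts with $B=\sqrt{KT\ell_N}$, and suppose that $B\le T/2$. With probability at least $1-\delta$,
\[
\Reg(T)\le102B+(i^*)^{1/\alpha},\qquad
\Err(T)\le1000\sqrt{KT\ell_{i^*}(1+D_{i^*}/B)}+(i^*)^{1/\alpha}.
\]
The terms $(i^*)^{1/\alpha}$ can be dropped if $i^*\le T^\alpha$.
\end{Cor}

\begin{proof}
Restricting to $[N]$ cannot increase a deficit, so Theorem~\ref{thm:upper} and Corollary~\ref{cor:rank} cover the case $i^*\le N$. Otherwise, both quantities are at most $T<(i^*)^{1/\alpha}$.
\end{proof}

\section{THE COST OF A COMEBACK}\label{sec:lower}
Theorem~\ref{thm:lower} shows that the dependence on the deficit is necessary even for recommending a single expert. It therefore also limits rankings and confidence intervals, since either can be turned into a recommendation. Corollary~\ref{cor:minimax} follows by combining it with Theorem~\ref{thm:upper} and Corollary~\ref{cor:rank} at budget $B/102$.

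The hard instance has two phases. In the first, all experts but one fall behind by order $D$, and the regret constraint limits how often the learner can sample them. In the second, they are repaid their losses, and the best expert keeps a small excess. Random base rewards hide the excess during the first phase, so the learner cannot direct its samples toward it. To obtain the factor $\ln N$, we repeat the game over blocks of time, as in~\cite{seldin}.

\begin{Thm}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $N\ge K\ge3$, $0<\delta\le\delta_0$, and $B,D\in\big[\sqrt{KT\ln(N/\delta)},\,T\big]$. For every learner, there is an instance with $\max_iD_i\le D$ on which, with probability greater than $\delta$,
\[
\Reg(T)>B\qquad\text{or}\qquad\Err(T)\ge c\sqrt{KT\ln(N/\delta)\,(1+D/B)}.
\]
\end{Thm}

\begin{Cor}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, suppose also that $N/\delta\ge\ln T$ and $B\ge102\sqrt{KT\ell_N}$. Consider the instances with $D_{i^*}\le D$. The least error that can be guaranteed on them together with $\Reg(T)\le B$, with probability $1-\delta$, is
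\[
\Theta\Big(\sqrt{KT\ln(N/\delta)\,(1+D/B)}\Big).
\]
Exp4.D attains this order for all $D$ simultaneously.
\end{Cor}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta_0\le0.01$, and let
\[
\Lambda\defeq\ln(N/\delta),\qquad\sigma\defeq\sqrt{T\Lambda/2},\qquad\kappa\defeq K(1+D/B).
\]
The hypotheses give $T\ge3\Lambda$ and $2\sigma\le\min\{B,D\}$. They also give $\kappa\sigma^2\le D^2$, because $KT\Lambda\le\min\{D^2,BD\}$. Suppose that some learner violates the theorem. We will exhibit a random instance that, with probability greater than $\delta$, has deficits at most $D$ and forces an error of at least an absolute constant times $\sigma\sqrt\kappa$. For small $c$, this is a contradiction.

In each construction, the advice is deterministic. Given certain parameters, the rewards are independent and are random in at most $T/2$ time steps. Call the instance \emph{regular} if every $R_i(t)$ is within $\sigma$ of its conditional mean. By Hoeffding's maximal inequality, this fails with probability at most $2Ne^{-4\sigma^2/T}\le\delta^2$. We assume here that $\kappa\ge10^{11}$. The remaining case does not use the regret constraint and is treated in Appendix~\ref{app:small}.

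\emph{The instance.} Let $k\defeq K-1$. If $N\ge1/\delta$, let $m\defeq\lfloor\log_k(N-1)\rfloor$, so that $k^{2m}\ge N$ and $\Lambda\le4m\ln k$. Otherwise, let $m\defeq1$, and note that $\Lambda\le2\ln(1/\delta)$. Set
\[
n\defeq\Big\lfloor\frac T{2m}\Big\rfloor,\qquad
h\defeq\frac D{8T},\qquad
\Delta\defeq\frac{\sigma\sqrt\kappa}{1000\,T},\qquad
\nu\defeq\frac{4800\,T}{\kappa m}.
\]
Since $2m\le2\log_2N\le T$, we have $T/4\le mn\le T/2$. Also, $\Delta\le h/100$ and $5\Delta^2\nu=0.012\Lambda/m$.

Draw $\theta_{b,a}$ uniformly from $[1/2-h,1/2]$ and $s_b$ uniformly from $[k]$, all independently, for $b\in[m]$ and $a\in[k]$. Each phase consists of $m$ blocks of $n$ time steps. The rewards in block $b$ are as follows, and any leftover time steps have zero rewards.
\[
\begin{array}{l|cc}
 & \text{first phase} & \text{second phase}\\ \hline
\text{action } a\in[k] & \text{Bernoulli}\big(\theta_{b,a}+\Delta\mathbf 1\{a=s_b\}\big) & 1-\theta_{b,a}\\
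\text{action } K & 1/2+2h & 1/2-2h
\end{array}
\]
For each $u\in[k]^m$, one expert advises action $u_b$ in block $b$ of both phases. The other $N-k^m\ge1$ experts always advise action $K$. Given $(\theta,s)$, the mean total reward of an expert is $mn$ plus $n\Delta$ for each block $b$ in which it advises $s_b$. At any time, the mean rewards differ by at most $3h$. A regular instance therefore has deficits at most $3hT+2\sigma\le D$.

Let $\hat s_b$ be the action that $\hat\imath$ advises in block $b$. Let $F$ be the event that $\hat s_b\ne s_b$ for at least $0.08m$ blocks. If the instance is regular and $F$ occurs, then
\[
\Err(T)\ge0.08mn\Delta-2\sigma\ge T\Delta/50-2\sigma\ge10^{-5}\sigma\sqrt\kappa.
\]
It thus suffices to show that $F$ has probability at least $2\delta$, either unconditionally or given some value of $s$.

\emph{The learner takes few samples.} Let $n_{b,a}$ count the plays of $a\in[k]$ in block $b$ of the first phase, and let $Q\defeq\sum_{b,a}n_{b,a}$. Setting all rewards of the second phase to zero does not change the law of these counts, and regular instances still have deficits at most $D$. In this modified game, the regret exceeds $B$ with probability at most $\delta+\delta^2$. Each play counted in $Q$ loses at least $h$ in mean against action $K$. By the Azuma--Hoeffding inequality, the regret is at least $hQ-\sigma$ except with probability $\delta^2$. Hence, with probability at least $0.97$,
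\[
Q\le\min\Big\{T,\frac{2B}{h}\Big\}\le\frac{32T}{1+D/B}\le\frac{mk\nu}{100},
\]
where we used $K\le3k/2$. So the average of $\PP(n_{b,a}>\nu)$ over all $(b,a)$ is at most $0.04$.

Return to the original game. Let $\PP_{b,a}$ be the law given $s_b=a$. Let $\PP_{b,0}$ be the law obtained by setting $s_b=0$, so that block $b$ has no excess. The first phase depends on $(\theta,s)$ only through its Bernoulli means. Passing from $\PP_{b,0}$ to $\PP_{b,a}$ shifts one of these means by $\Delta$, and this mean is independent of the others and uniform on an interval of length $h$. The two laws of the first phase are thus within total variation distance $\Delta/h\le0.01$. Since $\PP$ is the average of $\PP_{b,1},\dots,\PP_{b,k}$,
\begin{equation}\label{eq:few}
\frac1{mk}\sum_{b,a}\PP_{b,a}(n_{b,a}>\nu)\le0.06,\qquad
\frac1{mk}\sum_{b,a}\PP_{b,0}(n_{b,a}>\nu)\le0.06.
\end{equation}

\emph{Few samples do not reveal the excess.} Let $A\subseteq\{n_{b,a}\le\nu\}$ be an event determined by the learner's actions, observations, and recommendation. We claim that
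\begin{equation}\label{eq:change}
\PP_{b,a}(A)^2\le e^{5\Delta^2\nu}\,\PP_{b,0}(A),\qquad
\PP_{b,0}(A)^2\le e^{5\Delta^2\nu}\,\PP_{b,a}(A).
\end{equation}
The variables $\theta$ and $(s_{b'})_{b'\ne b}$ have the same law under both measures. Given them, the likelihood ratio $L$ of the interaction, in either direction, is a product of $n_{b,a}$ Bernoulli likelihood ratios. The means lie in $[3/8,5/8]$, so each factor has conditional second moment at most $1+\frac{64}{15}\Delta^2\le e^{5\Delta^2}$. Thus $\EE[L^2e^{-5\Delta^2n_{b,a}}]\le1$ under the reference measure, and the Cauchy--Schwarz inequality gives~\eqref{eq:change}.

If $N\ge1/\delta$, then $e^{5\Delta^2\nu}\le k^{1/4}$. By~\eqref{eq:few}, \eqref{eq:change}, and concavity of the square root,
\[
\frac1m\sum_b\PP(\hat s_b=s_b)
\le0.06+\frac{k^{1/8}}{mk}\sum_{b,a}\sqrt{\PP_{b,0}(\hat s_b=a)}
\le0.06+k^{-3/8}\le0.84.
\]
The expected fraction of wrong blocks is at least $0.16$, so $\PP(F)\ge0.08\ge2\delta$.

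If $N<1/\delta$, then $m=1$ and $e^{5\Delta^2\nu}\le\delta^{-0.024}$. By~\eqref{eq:few}, some $a\in[k]$ satisfies
\[
\PP_{1,0}(\hat s_1\ne a,\ n_{1,a}\le\nu)\ge1-1/k-0.06\ge0.44.
\]
Then~\eqref{eq:change} gives $\PP_{1,a}(F)\ge0.44^2\delta^{0.024}\ge2\delta$.
\end{proof}

\section{DISCUSSION}\label{sec:discussion}
We have shown that the accuracy with which a low-regret learner can evaluate an expert is governed by the expert's largest deficit. One algorithm attains this accuracy for all experts at once. The optimality that we prove is minimax at each level of the deficit, not instance by instance. The lower bound leaves out $K=2$ and $N<K$, and it does not account for the $\ln\ln T$ term in $\ell_i$. We have not optimized the constants, which are too large for practical use. The most natural open problem is to remove the knowledge of $T$. Restarting in epochs does not immediately work, because an expert that leads overall can have a large deficit within one epoch.

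\appendix

\section{Proofs of Lemmas~\ref{lem:conc}--\ref{lem:potential}}
We repeatedly use $e^u\le1+u+u^2$ for $u\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We follow the martingale argument of~\cite{beygelzimer}. Let $\EE_t$ condition on everything that precedes the draw of $a(t)$. Fix $i$, $\gamma$, and a sign. Let $\lambda\defeq\gamma\rho$ and $X_t\defeq\pm\big(\hat y_t(\xi^i(t))-y_i(t)\big)$. Then $\EE_t[X_t]=0$, $\EE_t[X_t^2]\le\hat v_t(\xi^i(t))$, and $\lambda X_t\le1$. Hence $\exp\big(\lambda\sum_{s\le t}X_s-\lambda^2\hat V_i(t)\big)$ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^{\ell_i}$ with probability at most $e^{-\ell_i}$. So~\eqref{eq:conc} fails with probability at most $\sum_i2Me^{-\ell_i}\le\pi^2\delta/12$.

Next, $Y_t\defeq\rho/p_{a(t)}(t)$ lies in $[0,1]$ and has $\EE_t[Y_t]=K\rho$, so $\EE_t[e^{Y_t}]\le e^{2K\rho}$. By Markov's inequality, $\sum_tY_t\le2K\rho T+\ell_N$ except with probability $e^{-\ell_N}\le\delta/32$. Dividing by $\rho$ gives~\eqref{eq:invp}, since $\ell_N/\rho\le B\le KT$. Finally, $\pi^2/12+1/32<1$.
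\end{proof}

The other two proofs share a moment bound. Entrywise, $p(t)\ge(p^+(t)+p^\circ(t))/4$. Also, $p^\circ(t)\ge p^-(t)/2$, because every $\gamma$ is at most $1/2$. Thus $p^+(t)$, $p^-(t)$, and $p^\circ(t)$ are all at most $8p(t)$. Let $\langle\cdot\rangle$ denote the average over the advice vectors $\zeta$ in any one of these three mixtures, with weights $q^+$, $q^-$, or $q$. From $\hat y_t(\zeta)^2\le\zeta_{a(t)}/p_{a(t)}(t)^2$ and $(g_t^\pm)^2\le2\hat y_t^2+2$, we obtain
\begin{equation}\label{eq:moments}
\langle\hat v_t\rangle\le8K,\qquad
\big\langle(g_t^\pm)^2\big\rangle\le\frac{18}{p_{a(t)}(t)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
The first claim is contained in~\eqref{eq:moments}. Fix a sign, and let $S(t)\defeq\eta^{-1}\ln\big(N^{-1}\sum_ie^{\eta G_i^\pm(t)}\big)$. Then $S(0)=0$ and
\[
\max_iG_i^\pm(t)-64B\le S(t)\le\max_iG_i^\pm(t).
\]
The increment of $S$ at time $t$ is $\eta^{-1}\ln\langle e^{\eta g_t^\pm}\rangle$. By Jensen's inequality, it is at least $\langle g_t^\pm\rangle=g_t^\pm(p^\pm(t))$. As $\eta g_t^\pm\le1$, it is at most $\langle g_t^\pm\rangle+\eta\langle(g_t^\pm)^2\rangle$. Summing over time and applying~\eqref{eq:moments} and~\eqref{eq:invp} gives $0\le S(t)-P^\pm(t)\le54\eta KT\le B$.
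\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Define
\[
\Phi(t)\defeq\frac1\eta\ln\bigg(\frac1{NM}\sum_{j\in\J}\exp\Big(\eta\big[He^{x_j(t)/H}+\rho U_j(t)\big]\Big)\bigg).
\]
If $\Phi(t)\le2H$, then the lemma holds at time $t$, since $\ln(NM)/\eta\le H$. We prove $\Phi(t)\le2H$ by induction, starting from $\Phi(0)=H$.

Consider a time $t$ with $\Phi(t-1)\le2H$, and let $f_j$, $w_j$, and $q_j$ be the values computed at time $t$. Then $f_j\le3$ for all $j$. Let $z_j$ and $u_j$ be the increments of $x_j$ and $U_j$ at this time. They satisfy $|z_j|\le2/\rho\le H$ and $0\le\rho u_j\le1$. The bracket in $\Phi$ increases by $Hf_j(e^{z_j/H}-1)+\rho u_j$, which is at most
\[
\psi_j\defeq f_j\big(z_j+z_j^2/H\big)+\rho u_j.
\]
Moreover,
\[
|\psi_j|\le2f_j|z_j|+\rho u_j\le12/\rho+1\le1/\eta,\qquad
\psi_j^2\le24f_jz_j^2+2\rho u_j.
\]
Let $\mu_j\defeq w_j/\sum_{j'}w_{j'}$ and $\bar f\defeq\sum_j\mu_jf_j$. Then $\mu_jf_j=\bar fq_j$ and $\bar f\le\max_jf_j\le3$. The numbers $z_j$ are the scores $g_t^-(\zeta^j(t))$ centered under $q$. Therefore, by~\eqref{eq:moments},
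\[
\sum_j\mu_jf_jz_j=0,\qquad
\sum_j\mu_jf_jz_j^2\le\frac{54}{p_{a(t)}(t)},\qquad
\sum_j\mu_ju_j\le\sum_jq_j\hat v_t(\zeta^j(t))\le8K.
\]
Using $1/H\le\eta$, we conclude that
\begin{align*}
\Phi(t)-\Phi(t-1)
&\le\frac1\eta\ln\sum_j\mu_je^{\eta\psi_j}
\le\sum_j\mu_j\big(\psi_j+\eta\psi_j^2\big)\\
&\le\Big(\frac1H+24\eta\Big)\frac{54}{p_{a(t)}(t)}+8(1+2\eta)K\rho
\le\frac{1350\,\eta}{p_{a(t)}(t)}+9K\rho.
\end{align*}
If $\Phi(s)\le2H$ for all $s<t$, we may sum this bound up to time $t$. By~\eqref{eq:invp},
\[
\Phi(t)\le H+\frac{4050}{64}B+9B\le2H.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} for $\kappa<10^{11}$}\label{app:small}
In this case, it suffices to force an error of order $\sqrt{T\Lambda}$ with probability at least $2\delta$. Let $m\defeq\lceil\frac12\ln N\rceil$ if $N\ge1/\delta$, and $m\defeq1$ otherwise. Then $2^m\le N$ and $4m\le3\Lambda\le T$. Let $n\defeq2\lfloor T/(4m)\rfloor$, so that $T/4\le mn\le T/2$. During $m$ blocks of $n$ time steps, actions 1 and 2 pay independent fair bits. All other rewards are zero. The experts are the $2^m$ ways of choosing one of these two actions in each block, with duplicates to make up $N$. A regular instance has deficits at most $2\sigma\le D$.

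Whenever the learner plays neither action, reveal the reward of action 1 to it. It then sees exactly one of the two bits at each time. In block $b$, twice the difference between the totals of the two actions equals $X_b+Y_b$, where $X_b$ sums $n$ signs given by the seen bits and $Y_b$ sums $n$ signs given by the unseen bits. All these signs are independent and uniform, and the $Y_b$ are independent of the learner's observations and recommendation. Let $Y_b'\defeq Y_b$ if $\hat\imath$ advises action 2 in block $b$, and $Y_b'\defeq-Y_b$ otherwise. Then $(X_b,Y_b')_b$ has the same law as $(X_b,Y_b)_b$, and
\[
\Err(T)\ge\frac12\sum_b\max\{Y_b'-|X_b|,\,0\}.
\]
By standard binomial estimates, there is an absolute constant $C\ge1$ such that, for even $n$ and $1\le\lambda\le\sqrt n$,
\[
\PP\big(|X_b|\le\sqrt n/2\big)\,\PP\big(Y_b\ge\lambda\sqrt n\big)\ge e^{-C\lambda^2}.
\]
So each block contributes at least $\lambda\sqrt n/4$ to the error with probability at least $e^{-C\lambda^2}$.

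If $N\ge1/\delta$, take $\lambda=1$. With probability at least $e^{-C}/2$, at least $e^{-C}m/2$ blocks contribute. The error is then at least $e^{-C}\sqrt{mT}/16$, and $m\ge\Lambda/4$. If $N<1/\delta$, take $\lambda^2=\ln(1/\delta)/(2C)$, which lies in $[1,n]$ when $\delta_0\le e^{-2C}$. With probability at least $\sqrt\delta$, the error is at least $\lambda\sqrt T/8$, and $\lambda^2\ge\Lambda/(4C)$. For small enough $\delta_0$, both probabilities are at least $2\delta$. \qed

\end{document}
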